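# How Many Rounds Does Polyak–Ruppert Calibration Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Suvorikova, Dvinskikh, Dorn and Gasnikov (2026) determined when the averages of SGD, heavy ball and Nesterov's method have the center and variance of the Polyak–Ruppert law along the least-curved direction of a quadratic. With $N$ observations and condition number $\kappa$, their best critical batch size is $\Theta(\sqrt{N/\kappa})$. We solve this calibration problem for all first-order methods, including adaptive and randomized ones, and for all directions at once.

Let $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, let $\theta$ bound the standardized initial error, and let $\chi$ measure how far the noise covariance is from commuting with the Hessian. Dimension-free calibration in $m$ rounds is possible if and only if $m\gg\sqrt\kappa\log(e\chi)$ and $\theta\sqrt{\chi N}\rho^m\to0$. One explicit method, which stores a fixed number of vectors, is calibrated whenever any method is. The optimal critical batch size is therefore asymptotic to $4N/(\sqrt\kappa\log N)$.

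For objectives with a Lipschitz Hessian we find the exact limiting efficiency. With $a>1$ times the number of rounds that quadratics need, the minimax risk is $2a/(2a-1)$ times that of the empirical risk minimizer.

## 1 Introduction

The Polyak–Ruppert (PR) theorem gives averaged stochastic gradient methods the same Gaussian limit as the empirical risk minimizer (ERM) (Ruppert, 1988; Polyak and Juditsky, 1992). A run that spends $N=mb$ observations in batches of size $b$ has only $m$ rounds in which to approach this limit. We call the run calibrated if its bias is negligible against the ERM standard error and its variance matches the PR variance.

Suvorikova et al. (2026) gave necessary and sufficient conditions for calibration of three methods along the least-curved direction of a quadratic. At $b=1$, averaged SGD needs $m\gg\kappa^2$, while heavy ball and Nesterov's method (NAG) need $m\gg\kappa$. In arbitrary directions they bound the relative variance error of NAG by $O(\chi\sqrt\kappa/m)$, and they show that for NAG the factor $\chi$ cannot be removed. These thresholds belong to particular algorithms. This leads to our question: *how many rounds does calibration require when the method may be chosen freely?*

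Several lines of work give partial answers. Accelerated minibatch methods reach the optimal worst-case risk, up to a constant factor, in $O(\sqrt\kappa\log N)$ rounds (Ghadimi and Lan, 2013; see also Woodworth and Srebro, 2021). Jain et al. (2018) and Jiang and Pananjady (2026) prove instance-dependent risk bounds, up to constant or logarithmic factors and for more general noise. Calibration needs the constant one in every direction. Tang et al. (2023) prove asymptotic normality for averaged momentum. Statement 5.3 of Suvorikova et al. gives ERM equivalence after a burn-in, which must be a vanishing fraction of the run. *Our aim is the exact threshold, with a converse that covers every method.*

Our method combines the Chebyshev iteration (Golub and Varga, 1961) with the implicit gradient transport of Arnold et al. (2019). Those authors already paired transport with heavy ball. They obtained acceleration without noise, and variance $\widetilde O(1/m)$ for suitable parameters. Our converse follows the tradition of reducing adaptive algorithms to Krylov methods (Nemirovski and Yudin, 1983; Chewi et al., 2023; Dereziński et al., 2026). It uses deferred sampling of a Haar matrix, as in Lu (2021). It also replicates noise coordinates, as Shen and Li (2026) do for adaptive averaging of SGD.

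**Contribution.**

- **The exact calibration threshold.** Two conditions are necessary for every method and sufficient for one explicit method. That method also satisfies a Berry–Esseen bound in every direction (Section 3).
- **The cost of noise geometry.** The best method loses the information of $\frac12\log\chi/\log(1/\rho)+O(\sqrt\kappa)$ batches, and the leading constant is exact (Section 4).
- **The cost of nonlinearity.** We compute the limiting minimax efficiency for objectives with a Lipschitz Hessian. Full efficiency is possible exactly when $\log b=o(m)$ (Section 5).

**Table 1.** Thresholds for large $\kappa$. In the first two rows $\theta$ and $\chi$ are fixed. The SGD and NAG columns are due to Suvorikova et al. (2026).

| Criterion | Averaged SGD | Averaged NAG | Optimal method |
|---|---|---|---|
| Rounds at $b=1$ | $m\gg\kappa^2$ | $m\gg\kappa$ | $\sim\frac18\sqrt\kappa\log\kappa$ |
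| Critical batch | $\Theta(\sqrt N/\kappa)$ | $\Theta(\sqrt{N/\kappa})$ | $\sim4N/(\sqrt\kappa\log N)$ |
| Relative variance error, all directions | – | $O(\chi\sqrt\kappa/m)$ | $O(\sqrt\kappa\log(e\chi)/m)$ |

The lower bounds concern guarantees that are uniform in the dimension. In small dimension a method could learn the Hessian. All rounds have the same batch size, and calibration is defined through the first two moments.

**Organization.** Section 2 describes the model and the method. Sections 3 and 4 treat quadratics, and Section 5 treats nonlinear objectives. All proofs are in the appendix.

## 2 Problem Statement

Let $f(x)=\frac12\langle x-x_\star,H(x-x_\star)\rangle$ on $\mathbb R^d$, with $\mu I\preceq H\preceq LI$ and $\kappa=L/\mu\ge2$. A call at $x$ returns $\nabla f(x)+\xi$. The noises are i.i.d. and centered, with covariance $\Sigma\succ0$. The start is $x_0=0$, and $e_0=x_0-x_\star$. Put
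$$
\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \omega=\log\frac1\rho,\qquad \tau=\frac1\omega .
$$
Then $\frac12\le\tau\le\frac12\sqrt\kappa$, and $\tau\sim\frac12\sqrt\kappa$ as $\kappa\to\infty$. Outside Appendix D, $C$ denotes a universal constant.

**Problem class.** For $\chi\ge1$ and $\theta>0$, the class $\mathcal Q$ consists of all such problems, in all dimensions, with
$$
\|\Sigma^{-1/2}He_0\|\le\theta,\qquad Q\preceq\Sigma\preceq\chi Q\quad\text{for some }Q\succ0\text{ commuting with }H .
$$
The parameter $\chi$ is the one used by Suvorikova et al. It can be taken to be one when $H$ and $\Sigma$ commute, and the condition number of $\Sigma$ is always admissible. We write
$$B=\tau\log(e\chi).$$

**Methods.** In each of $m$ rounds, a method chooses $b$ query points and receives the $b$ answers. It then returns $\widehat x$. The queries and the output are arbitrary measurable functions of the answers from earlier rounds and of a random seed. The method may know $d,m,b$ and the parameters of the class.

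Our own method needs less. In round $k$ it queries a single point $s_k$ and sees only the batch mean $g_k=\nabla f(s_k)+\eta_k$.

**Offline reference and calibration.** A bar with subscript $k$ denotes the average over the first $k$ rounds. The ERM on the first $k$ batches is
$$z_k=x_\star-H^{-1}\bar\eta_k .$$
The full ERM $z_m$ has covariance $V_\star/N$, where $V_\star=H^{-1}\Sigma H^{-1}$. For $c\ne0$, set
$$
Z_c=\frac{\sqrt N\,c^\top(\widehat x-x_\star)}{\sqrt{c^\top V_\star c}},\qquad h_c=\mathbb EZ_c,\qquad v_c=\operatorname{Var}Z_c .
$$
Let $\bar h=\sup|h_c|$ and $\bar v=\sup v_c$, where suprema run over $\mathcal Q$ and over $c$. A sequence of methods is *calibrated* if $\bar h\to0$ and $\sup|v_c-1|\to0$.

### 2.1 The transported Chebyshev method

Let $t_i=\cosh(i\omega)$ and $\gamma=2/(L-\mu)$. The Chebyshev recursion with start $y_0$ and inputs $G_0,G_1,\dots$ is
$$
t_1y_1=t_1y_0-\gamma G_0,\qquad
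t_{i+1}y_{i+1}=2t_1t_iy_i-t_{i-1}y_{i-1}-2\gamma t_iG_i\quad(i\ge1). \tag{1}
$$
Set
$$
p=\lceil\tau\rceil,\qquad \ell=\lceil\tau\operatorname{arcosh}\sqrt\chi\,\rceil,\qquad n=m-\ell,\qquad \varepsilon=m^{-4}\chi^{-1/2}.
$$

**Stage I (rounds $1,\dots,n$).** Query $x_0$ in the first $p$ rounds. Start (1) with $y_0=x_0$ and $G_0=\bar g_p$. In round $k=p+i$, $i\ge1$, use
$$
s_k=\bar s_{k-1}+2k\,(y_i-\bar s_{k-1}),\qquad G_i=\tfrac12(\bar g_k+\bar g_{k-1}). \tag{2}
$$
The stage returns $\widetilde x=y_{n-p+1}$.

**Stage II (rounds $n+1,\dots,m$).** Restart (1) from $y_0=\widetilde x$. In round $k=n+1+i$, $i\ge0$, use
$$
s_k=\bar s_n+\varepsilon^{-1}(y_i-\bar s_n),\qquad G_i=(1-\varepsilon)\bar g_n+\varepsilon g_k .
$$
The output is $\widehat x=y_\ell$.

Rule (2) makes $y_i=(\bar s_k+\bar s_{k-1})/2$. So the full averages of the queries themselves follow a Chebyshev iteration aimed at the running ERM. Taking the mean of two consecutive averages suppresses the resonance in the stiffest direction.

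Stage II removes the noise that leaks between directions when $H$ and $\Sigma$ do not commute. It uses distant queries. For $\chi=1$ it is empty, and the method does not need to know $m$.

## 3 Center, covariance, and shape in all directions

We first state the threshold. We then give its consequence for batching and the finite-sample bounds behind it.

**Statement 3.1 (Exact calibration threshold).** *Let $m\to\infty$, and let $\kappa\ge2$, $\chi\ge1$, $b\ge1$ and $\theta\ge N^{-1/2}$ vary arbitrarily. A calibrated sequence of methods exists if and only if*
$$
\frac Bm\to0\qquad\text{and}\qquad \theta\sqrt{\chi N}\,\rho^m\to0. \tag{3}
$$
*Under (3), the transported Chebyshev method is calibrated.*

The assumption $\theta\ge N^{-1/2}$ only excludes a start that is known to be within one standard error of $x_\star$. For comparison, averaged NAG requires $\theta\sqrt{N\kappa}/m\to0$, even in the single least-curved direction.

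**Statement 3.2 (Optimal critical batch).** *Fix $\theta$ and $\chi$. Let $N\to\infty$, with $\kappa\ge2$ arbitrary, and put*
$$
b_{\rm crit}=\frac{2N}{\tau\log(\theta^2\chi N)} .
$$
*If $\limsup b/b_{\rm crit}<1$, the transported Chebyshev method is calibrated. If $b\ge b_{\rm crit}$, no method is. For $b=1$ and $\kappa\to\infty$, the transition is at $m=(\frac18+o(1))\sqrt\kappa\log\kappa$.*

Thus calibration takes, to first order, as many rounds as a noiseless solver needs to reach accuracy $N^{-1/2}$. The observations drawn during those rounds are not wasted.

**Statement 3.3 (Finite-budget bounds).** *Let $m\ge6B$. On $\mathcal Q$, the transported Chebyshev method satisfies, for every $c\neq0$,*
$$
|h_c|\le11\,\theta\sqrt{\chi N}\rho^m,\qquad
\Bigl|v_c-\frac m{m-\ell}\Bigr|\le\frac{C\tau}m,\qquad
\frac{N\,\mathbb E\,(c^\top(\widehat x-z_m))^2}{c^\top V_\star c}\le h_c^2+\frac{CB}m. \tag{4}
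$$
*If $\nu_3=\sup_{u\ne0}\mathbb E|u^\top\xi|^3/(u^\top\Sigma u)^{3/2}$ is finite, then in Kolmogorov distance*
$$
d_{\rm K}\bigl(\mathcal L(Z_c),\mathcal N(0,1)\bigr)\le
\underbrace{\frac{C\nu_3}{\sqrt N}}_{\text{shape}}
+\underbrace{\frac{CB}m}_{\text{covariance}}
+\underbrace{5\,\theta\sqrt{\chi N}\rho^m}_{\text{center}} . \tag{5}
$$

Under (3), with $\nu_3$ bounded, the PR interval for any contrast therefore has asymptotically nominal coverage.

## 4 Limits that hold for every method

The converse is also nonasymptotic. Define
$$
\beta_j=\frac{1+\chi}{\rho^{-2j}+\chi},\qquad \Lambda_m=\sum_{j=1}^m\beta_j .
$$
One can read $\beta_j$ as the share of information that is lost from the $j$-th batch counted from the end.

**Statement 4.1 (Universal lower bounds).** *For all $m,b\ge1$, every method with finite $\bar h$ and $\bar v$ satisfies*
$$
\bar h^2\ge\theta^2N\beta_m,\qquad
\bar v\,\Bigl(1-\frac{\Lambda_m}m\Bigr)\ge\Bigl(1-\frac{\bar h}{\theta\sqrt N}\Bigr)_+^2 . \tag{6}
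$$
*This remains true if $\mathcal Q$ is restricted to Gaussian noise with $I\preceq\Sigma\preceq\chi I$.*

A method with worst relative variance $\bar v$ is as precise as the ERM on $m/\bar v$ batches. The next statement counts the missing batches.

**Statement 4.2 (Batches lost to noise geometry).** *Let $m\ge6B$. Among the methods with $\bar h\le\theta\sqrt N\,\tau/m$,*
$$
\Bigl|\,\inf\Bigl(m-\frac m{\bar v}\Bigr)-\frac\tau2\log\chi\,\Bigr|\le C\tau .
$$

Some restriction on the bias is needed here, since the output $\widehat x=x_0$ has no variance.

## 5 Extension: nonlinear objectives

Fix $\mu,L$ with $\kappa\ge2$, constants $M_2,R_0,\sigma>0$, and $\nu_6\ge15$. Let $\mathcal F$ consist of the problems, in all dimensions, that satisfy the following conditions.

- The objective is $C^2$, with $\mu I\preceq\nabla^2f\preceq LI$ and an $M_2$-Lipschitz Hessian.
- The start satisfies $\|e_0\|\le R_0$.
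- The noise is additive, i.i.d. and centered, with $\mathbb E\|\xi\|^2=\sigma^2$ and $\mathbb E\|\xi\|^6\le\nu_6\sigma^6$.

The ERM solves $\nabla f(x)=-\bar\eta_m$, so its mean squared gradient is exactly $\sigma^2/N$. The minimax risk relative to the ERM is therefore
$$
\mathcal R_{m,b}=\inf_{\text{methods}}\ \sup_{\mathcal F}\ \frac N{\sigma^2}\,\mathbb E\|\nabla f(\widehat x)\|^2 .
$$

**Statement 5.1 (Exact efficiency curve).** *Let $N\to\infty$ and $2m/(\tau\log N)\to a\in[0,\infty]$. Then*
$$
\mathcal R_{m,b}\to
\begin{cases}
\infty,& a<1,\\[2pt]
\dfrac{2a}{2a-1},&1<a<\infty,\\[6pt]
1,&a=\infty .
\end{cases}
$$
*For $a=1$ we have $\liminf\mathcal R_{m,b}\ge2$. In particular, along any sequence with $N\to\infty$, $\mathcal R_{m,b}\to1$ if and only if $\log b=o(m)$.*

On quadratics the limit is one for every $a>1$. The difference arises because a query much farther than $N^{-1/4}$ from $x_\star$ cannot detect a smooth perturbation that moves the minimizer by $N^{-1/2}$. Reaching that distance takes $\frac\tau4\log N$ rounds, and the batches of these rounds are lost.

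For tail-averaged NAG, Suvorikova et al. assume both $\log b=o(m)$ and $m/b\to0$. For uniform risk efficiency, Statement 5.1 shows that every method needs the first condition and that the second can be dropped.

## 6 Conclusion

Two quantities decide whether a first-order method can be calibrated on quadratics. The Chebyshev rate governs the center, and the memory $\tau\log(e\chi)$ governs the covariance. Nonlinearity adds a burn-in of half the minimal number of rounds. We have not determined the constant in the $O(\tau)$ term of Statement 4.2, the exact behavior at $a=1$ in Statement 5.1, or the smallest dimension in which the lower bounds hold.

## A The Online–Offline Identity and the Upper Bounds

Let $T_j,U_j$ be the Chebyshev polynomials of the first and second kind. On $[-1,1]$ we have $|T_j|\le1$ and $|U_{j-1}|\le j$. Since $t_1=(L+\mu)/(L-\mu)$, the matrix $X=t_1I-\gamma H$ has spectrum in $[-1,1]$.

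For a polynomial in $H$, let $\|\cdot\|_\infty$ be the supremum of its absolute value over $[\mu,L]$. Put $\varphi(u)=(1+u)e^{-u}$. This function decreases on $[0,\infty)$, and $\varphi(u)\le\min\{1,1/u\}$.

**Proposition A.1 (Tracking identity).** *For every $n\ge p$ and arbitrary vectors $\eta_1,\dots,\eta_n$, Stage I satisfies*
$$
\widetilde x-z_n=R_p(x_0-z_p)-\sum_{k=p+1}^nR_k\delta_k,\qquad \delta_k=z_k-z_{k-1}. \tag{7}
$$
*Here, with $i=k-p$ and $j=n+1-k$,*
$$
R_k=\frac{t_i\,T_j(X)+\sinh(i\omega)\sinh(\omega)\,U_{j-1}(X)}{t_{i+j}},\qquad \|R_k\|_\infty\le2\varphi(j\omega).
$$

*Proof.* We have $\bar g_k=H(\bar s_k-z_k)$, and (2) gives $\bar s_k+\bar s_{k-1}=2y_{k-p}$. Hence
$$
G_0=H(y_0-z_p),\qquad G_i=H\bigl(y_i-\tfrac12(z_{p+i}+z_{p+i-1})\bigr).
$$
Both sides of (7) are thus linear in $(x_0,z_p,\delta_{p+1},\dots,\delta_n)$, and it suffices to check two cases. We use $t_{i+1}=2t_1t_i-t_{i-1}$ in both.

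Suppose all $\delta_k$ vanish. Then $d_i=t_i(y_i-z_p)$ satisfies $d_1=Xd_0$ and $d_{i+1}=2Xd_i-d_{i-1}$. So $d_i=T_i(X)d_0$, which is (7).

Now suppose $x_0=z_p=0$ and only $\delta_{p+i}=\delta$ is nonzero. Then $y_0=\dots=y_i=0$ and $t_{i+1}y_{i+1}=\gamma t_iH\delta$. The vectors $d_j=t_{i+j}(y_{i+j}-\delta)$ satisfy
$$
d_0=-t_i\delta,\qquad d_1=-\bigl(t_iX+(t_{i+1}-t_1t_i)I\bigr)\delta,\qquad d_{j+1}=2Xd_j-d_{j-1}\quad(j\ge1).
$$
Since $t_{i+1}-t_1t_i=\sinh(i\omega)\sinh\omega$, this again gives (7).

For the bound, use $t_i/t_{i+j}\le2e^{-j\omega}$ and $\sinh(i\omega)/t_{i+j}\le e^{-j\omega}$. Also $\sinh\omega\le2\omega$, because $\omega\le2$. ∎

**Proof of Statement 3.3.** We have $\ell\le\frac\tau2\log\chi+3\tau\le3B$. So $n\ge m/2\ge3\tau\ge p$.

*A norm for all directions.* For a random vector $Y$, put
$$
\|Y\|_\star^2=N\sup_{c\ne0}\frac{\mathbb E(c^\top Y)^2}{c^\top V_\star c}.
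$$
For a polynomial $q$, we have $q(H)\Sigma q(H)\preceq\chi\,q(H)Qq(H)\preceq\chi\|q\|_\infty^2\Sigma$. Therefore
$$
\|q(H)Y\|_\star\le\sqrt\chi\,\|q\|_\infty\|Y\|_\star. \tag{8}
$$
Next, $\operatorname{Cov}(z_k,z_{k'})=V_\star/(b\max\{k,k'\})$. It follows that $z_n,\delta_{p+1},\dots,\delta_n$ are mutually uncorrelated, and
$$
\|z_n-x_\star\|_\star^2=\frac mn,\qquad \|\delta_k\|_\star^2=\frac m{k(k-1)},\qquad \|z_n-z_m\|_\star^2=\frac\ell n .
$$
By the definition of $\mathcal Q$, $\|e_0\|_\star\le\theta\sqrt N$.

*Stage II.* Its inputs are $G_i=H(y_i-z_n)+\varepsilon(\eta_{n+1+i}-\bar\eta_n)$. Solving (1) gives $\widehat x-z_n=P(\widetilde x-z_n)+\mathcal E$, where
$$
P=\frac{T_\ell(X)}{t_\ell},\qquad
\mathcal E=-\frac{\gamma\varepsilon}{t_\ell}\sum_{i<\ell}(2-\mathbf 1_{i=0})\,t_i\,U_{\ell-1-i}(X)\,(\eta_{n+1+i}-\bar\eta_n).
$$
Here $\|P\|_\infty\le\chi^{-1/2}$. Also $\gamma L\le4$ and $\|H^{-1}(\eta_k-\bar\eta_n)\|_\star^2\le2m$ for $k>n$. So (8) gives
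$$\|\mathcal E\|_\star\le8\ell^2\varepsilon\sqrt{2\chi m}\le3/m .$$

*Decomposition.* Put $A_k=PR_k$ and $\alpha_k=2\varphi((n+1-k)\omega)$. By (8), $\|A_kY\|_\star\le\alpha_k\|Y\|_\star$. The numbers $\alpha_k\le2$ increase with $k$, and
$$
\alpha_p\le\frac{6\tau}m,\qquad \alpha_k\le\frac{8\tau}m\ \ \text{for }k\le\frac n2,\qquad \sum_k\alpha_k^2\le4\tau\int_0^\infty\varphi^2=5\tau. \tag{9}
$$
Substituting $z_p=z_n-\sum_k\delta_k$ into (7) gives
$$
\widehat x-x_\star=A_pe_0+(z_n-x_\star)+D_1+D_2,
$$
where
$$
D_1=\mathcal E-A_p(z_n-x_\star),\qquad D_2=-\sum_{k=p+1}^n(A_k-A_p)\delta_k .
$$

*Center.* All terms except $A_pe_0$ are centered. Since $(p-1)\omega\le1$,
$$\|A_p\|_\infty\le\frac1{t_\ell\,t_{n-p+1}}\le4\rho^{m-p+1}\le4e\rho^m .$$
Together with (8), this is the first bound in (4).

*Variance.* By (9), $\|D_1\|_\star\le C\tau/m$. Since the $\delta_k$ are uncorrelated,
$$
\|D_2\|_\star^2\le4m\sum_{k=p+1}^n\frac{\alpha_k^2}{k(k-1)}
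\le4m\Bigl[\frac{(8\tau/m)^2}p+\frac{32}{m^2}\cdot5\tau\Bigr]\le\frac{C\tau}m .
$$
The two terms in the bracket come from $k\le n/2$ and $k>n/2$. Because $D_2$ is uncorrelated with $z_n$,
$$
|v_c-m/n|\le2\sqrt{m/n}\,\|D_1\|_\star+\|D_1+D_2\|_\star^2\le C\tau/m .
$$
The centered part of $\widehat x-z_m$ is $z_n-z_m+D_1+D_2$. Its squared norm is at most $CB/m$. This proves (4).

*Shape.* The variable $Z_c-h_c$ is a sum of $N$ independent terms, each linear in one noise. For $s\le n$, let $s'=\max\{s,p\}$. By (7), the coefficient of $-H^{-1}\eta_s$ in $\widehat x-\mathcal E$ is
$$
\frac In-\frac{A_{s'}}{s'}+\sum_{k=s'+1}^n\frac{A_k}{k(k-1)} .
$$
Split the indices at $n/2$ again, and use (9) and $s'\ge\tau$. This shows that the coefficient multiplies $\|\cdot\|_\star$ by at most $C/m$. So one observation contributes a term of norm at most $C/\sqrt N$ to $\widehat x-\mathcal E$.

The $b$ observations of a batch make i.i.d. contributions to $\mathcal E$. Each of these has norm at most $\|\mathcal E\|_\star/\sqrt b\le3/\sqrt N$.

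Hence the third absolute moments of the $N$ terms sum to at most $C\nu_3v_c/\sqrt N$. The Berry–Esseen inequality for independent summands bounds the distance from $\mathcal L(Z_c)$ to $\mathcal N(h_c,v_c)$ by $C\nu_3/\sqrt{Nv_c}$.

By (4), $|v_c-1|\le CB/m$. We may assume that this is at most $1/2$, since otherwise (5) is trivial for a larger $C$. Finally, $d_{\rm K}(\mathcal N(h_c,v_c),\mathcal N(0,1))\le C|v_c-1|+|h_c|/\sqrt{2\pi}$. ∎

## B Lower Bounds for Adaptive Methods

Number the observations $i=1,\dots,N$. Let $k(i)$ be the round of observation $i$, and put $j_i=m+1-k(i)$. We regard the output as a query of round $m+1$.

### B.1 Reduction to polynomials

**Lemma B.1 (Random rotation).** *Fix a quadratic problem in dimension $d>2N$, and let $O$ be an independent Haar orthogonal matrix. Run any method on the rotated problem $(OHO^\top,Ox_\star,O\xi_i)$, and multiply its queries by $O^\top$. On an enlarged probability space there are i.i.d. standard Gaussian vectors $Z'_1,\dots,Z'_{N+1}$, independent of the noises, with the following property. Every resulting query of round $k$ lies in the span of the vectors*
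$$
H^l(\xi_i-Hx_\star)\quad(0\le l<k-k(i)),\qquad H^lZ'_i\quad(0\le l<k).
$$

*Proof.* Condition on the noises and the seed. We reveal $O$ on a growing subspace $E$, starting from $E=\{0\}$. In each round we process all queries before the answers.

We maintain the following invariant: given the revealed information, $O$ restricted to $E^\perp$ is a uniform isometry onto $(OE)^\perp$. A uniform isometry sends a given unit vector to a uniform unit vector. Conditionally on that image, it is a uniform isometry between the two orthogonal complements. The same holds for its inverse. So both of the following steps preserve the invariant.

For a query $\tilde s$, choose a unit vector $\tilde q\perp OE$ with $\tilde s\in OE+\mathbb R\tilde q$. Reveal $q=O^\top\tilde q$, which is uniform on the unit sphere of $E^\perp$. With a fresh standard Gaussian vector $Z''$, put
$$Z'=\Pi_EZ''+\|\Pi_{E^\perp}Z''\|\,q .$$
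Given the past, $Z'$ is standard Gaussian. Replace $E$ by $E+\mathbb Rq=E+\mathbb RZ'$, which contains $s=O^\top\tilde s$.

For an answer, the vector $Hs+\xi_i-Hx_\star$ is already determined. Add it to $E$ and reveal its image under $O$. This image is what the method receives.

Thus each query lies in the span of the $Z'_i$ and of the vectors $Hs+\xi_i-Hx_\star$ from earlier rounds. Induction on the round finishes the proof. ∎

**Theorem B.2 (Polynomial reduction).** *Suppose a method has finite $\bar h$ and $\bar v$. Let $J,S$ be symmetric $K\times K$ matrices with $\mu I\preceq J\preceq LI$ and $I\preceq S\preceq\chi I$. Then there are polynomials $w_1,\dots,w_N$ with $w_i(0)=0$ and $\deg w_i\le j_i$ such that, with $w_0=1-\sum_{i\ge1}w_i$,*
$$
N\sum_{i\ge1}w_i(J)\,S\,w_i(J)\preceq\bar v\,S,\qquad
\theta^2N\,w_0(J)\,S\,w_0(J)\preceq\bar h^2S. \tag{10}
$$

*Proof.* Identify $\mathbb R^d$ with the space of $K\times M$ matrices, with the Frobenius norm. We let $M\to\infty$ with everything else fixed.

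Take $Hx=Jx$ and $\xi_i=S^{1/2}Z_i$, where the $Z_i$ are independent standard Gaussian matrices. For $a\in\mathbb R^K$ with $\|a\|\le\theta$ and a unit vector $u\in\mathbb R^M$, define $x_\star$ by $Jx_\star=-S^{1/2}au^\top$. This problem and all its rotations belong to $\mathcal Q$.

Run the method as in Lemma B.1. Let $\widehat x$ be its output multiplied by $O^\top$, and put $Y=-S^{-1/2}J\widehat x$. Up to sign, the whitened error is $Y-au^\top$. Conditionally on $O$, we therefore have
$$
\|\mathbb E[Y\mid O]-au^\top\|\le\bar h/\sqrt N,\qquad \operatorname{Cov}(Y\mid O)\preceq(\bar v/N)\,I_d. \tag{11}
$$
Write $\mathbb E_0$ for the expectation when $a=0$. By (11), $\mathbb E_0\|Y\|^2/M$ is bounded. Define the $K\times K$ matrices
$$\Gamma_i=M^{-1}\mathbb E_0[YZ_i^\top].$$

*Step 1: variance.* Let $Y^\circ=Y-\mathbb E_0[Y\mid O]$. Since $Z_i$ is independent of $O$, replacing $Y$ by $Y^\circ$ does not change $\Gamma_i$. For a unit vector $c\in\mathbb R^K$,
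$$
0\le\frac1M\mathbb E_0\Bigl\|c^\top\Bigl(Y^\circ-\sum_i\Gamma_iZ_i\Bigr)\Bigr\|^2
=\frac1M\mathbb E_0\|c^\top Y^\circ\|^2-\sum_i\|\Gamma_i^\top c\|^2 .
$$
By (11), this gives
$$N\sum_i\Gamma_i\Gamma_i^\top\preceq\bar vI. \tag{12}$$
In particular the $\Gamma_i$ are bounded. Pass to a subsequence along which they converge to limits $\Gamma_i^\infty$.

*Step 2: center.* Before rotation, the answer to a query $s$ is $Js+S^{1/2}(Z_i+au^\top)$. So $Y$ is a fixed function of $O$, the seed and the matrices $Z_i+au^\top$. The Gaussian change of measure gives
$$
\mathbb E_{a,u}Y=\mathbb E_0\bigl[Ye^{\langle\Xi,u\rangle-\varsigma/2}\bigr],\qquad
\Xi=\sum_iZ_i^\top a\sim\mathcal N(0,\varsigma I_M),\qquad \varsigma=N\|a\|^2 .
$$
Let $u$ be uniform on the sphere, and write
$$
\mathbb E_u\bigl[u\,e^{\langle\Xi,u\rangle-\varsigma/2}\bigr]=\frac\Xi M+\Delta,\qquad
\Delta=\mathbb E_u\bigl[u\,(e^{\langle\Xi,u\rangle-\varsigma/2}-\langle\Xi,u\rangle)\bigr].
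$$
Let $r$ be the inner product of two independent copies of $u$. It is symmetric, and $\mathbb Er^4\le3/M^2$. Integrating over $\Xi$ first, we get
$$
\mathbb E_0\|\Delta\|^2=\mathbb E\bigl[r(e^{\varsigma r}-\varsigma r)\bigr]
=\mathbb E\bigl[r(\sinh(\varsigma r)-\varsigma r)\bigr]\le\frac{3\sinh\varsigma}{M^2}.
$$
By Cauchy–Schwarz, $\mathbb E_0[Y\Delta]\to0$. Hence
$$\mathbb E_u\bigl[(\mathbb E_{a,u}Y)u\bigr]=\sum_i\Gamma_ia+o(1).$$
By (11), the left side is within $\bar h/\sqrt N$ of $a$. This holds for every $\|a\|\le\theta$, so
$$
\theta\sqrt N\,\Bigl\|I-\sum_i\Gamma_i^\infty\Bigr\|_{\rm op}\le\bar h. \tag{13}
$$

*Step 3: degree.* Let $a=0$. Stack all $Z_i$ and $Z'_i$ into a standard Gaussian matrix $\mathbf Z$ with $q=K(2N+1)$ rows and $M$ columns. By Lemma B.1, $\widehat x=\mathbf C\mathbf Z$ for a random $K\times q$ matrix $\mathbf C$. The block of $\mathbf C$ that multiplies $Z_i$ lies in
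$$\mathcal V_i=\operatorname{span}\{J^lS^{1/2}:0\le l<j_i\}.$$

Fix a $K\times K$ matrix $A$ orthogonal to $\mathcal V_i$. Let $\mathbf A$ have $A$ in the block of $Z_i$ and zeros elsewhere. With $\mathbf W=\mathbf Z\mathbf Z^\top/M$, we have
$$\langle\widehat x,\mathbf A\mathbf W^{-1}\mathbf Z\rangle=M\langle\mathbf C,\mathbf A\rangle=0 .$$
Thus $\langle\widehat x,AZ_i\rangle=\langle\widehat x,\mathbf A(I-\mathbf W^{-1})\mathbf Z\rangle$.

The inverse Wishart mean is $\mathbb E\mathbf W^{-1}=\frac M{M-q-1}I$. Therefore
$$
\frac1M\mathbb E\|(I-\mathbf W^{-1})\mathbf Z\|^2=\mathbb E\operatorname{tr}(\mathbf W-2I+\mathbf W^{-1})=\frac{q(q+1)}{M-q-1}\to0 .
$$
Since $\mathbb E_0\|\widehat x\|^2/M$ is bounded, Cauchy–Schwarz gives
$$\langle J^{-1}S^{1/2}\Gamma_i,A\rangle=-M^{-1}\mathbb E_0\langle\widehat x,AZ_i\rangle\to0 .$$
So $J^{-1}S^{1/2}\Gamma_i^\infty\in\mathcal V_i$. This means that $\Gamma_i^\infty=S^{-1/2}w_i(J)S^{1/2}$ with $w_i(0)=0$ and $\deg w_i\le j_i$. Now (12) and (13) give (10). ∎

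### B.2 The polynomial problem

The measure in the next lemma is a discretized Bernstein–Szegő weight (Szegő, 1939). The lemma needs only $0<\mu<L$.

**Lemma B.3.** *There is a finitely supported probability measure $\varpi$ on $[\mu,L]$ with the following property. For a polynomial $w$, put*
$$
\bar w=\int w\,d\varpi,\qquad \mathcal D(w)=\bar w^2+\frac{1+\chi}2\operatorname{Var}_\varpi(w).
$$
*Let $\deg w\le j$, where $1\le j\le m$. Then*
$$
w(0)=0\ \Rightarrow\ \mathcal D(w)\ge\frac{\bar w^2}{1-\beta_j},\qquad\qquad
w(0)=1\ \Rightarrow\ \mathcal D(w)\ge\beta_j .
$$

*Proof.* Write $t_1-\gamma\lambda=\cos\phi$, and regard $T_i$ as a polynomial in $\lambda$ through this substitution. Give $\phi\in[0,\pi]$ the Poisson density
$$\frac{1-\rho^2}{\pi(1-2\rho\cos\phi+\rho^2)} .$$
Then $\int T_i=\rho^i$. Let $\varpi$ be the Gauss quadrature of this measure with $m+1$ nodes. Its weights are positive, its nodes lie in $[\mu,L]$, and it is exact up to degree $2m+1$.

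For $i,k\le m$ we thus have $\int T_iT_k\,d\varpi=\frac12(\rho^{i+k}+\rho^{|i-k|})$. It follows that the polynomials $p_i=T_i-\rho T_{i-1}$, $1\le i\le m$, are orthogonal to each other and to constants. Their squared norm is $\frac12(1-\rho^2)$. At $\lambda=0$ we have $p_i(0)=\frac12(1-\rho^2)\rho^{-i}$. Hence
$$
\sum_{i=1}^j\frac{p_i(0)^2}{\|p_i\|^2}=\frac{\rho^{-2j}-1}2 .
$$
Expand $w-\bar w$ in the $p_i$. Cauchy–Schwarz gives $(w(0)-\bar w)^2\le\frac12(\rho^{-2j}-1)\operatorname{Var}_\varpi(w)$. Therefore
$$
\mathcal D(w)\ge\bar w^2+\frac{\beta_j}{1-\beta_j}(w(0)-\bar w)^2 .
$$
The first claim is immediate. The second follows by minimizing over $\bar w$. ∎

**Proof of Statement 4.1.** Let $J$ and $S$ be block diagonal, with one block for each ordered pair $(\lambda,\lambda')$ of nodes of $\varpi$. With $u_\pm=(1,\pm1)^\top/\sqrt2$, the blocks are
$$
\operatorname{diag}(\lambda,\lambda')\quad\text{for }J,\qquad \chi u_+u_+^\top+u_-u_-^\top\quad\text{for }S .
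$$
In such a block $u_-^\top Su_-=1$, and
$$
u_-^\top w(J)Sw(J)u_-=\Bigl(\frac{w(\lambda)+w(\lambda')}2\Bigr)^2+\chi\Bigl(\frac{w(\lambda)-w(\lambda')}2\Bigr)^2 .
$$
The average of the right side under $\varpi\otimes\varpi$ is $\mathcal D(w)$. So Theorem B.2 gives
$$
N\sum_{i\ge1}\mathcal D(w_i)\le\bar v,\qquad \theta^2N\,\mathcal D(w_0)\le\bar h^2 .
$$
Since $w_0(0)=1$ and $\deg w_0\le m$, Lemma B.3 yields the first bound in (6). We also get $|\bar w_0|\le\bar h/(\theta\sqrt N)$. By Cauchy–Schwarz and Lemma B.3,
$$
(1-\bar w_0)^2=\Bigl(\sum_{i\ge1}\bar w_i\Bigr)^2\le\sum_{i\ge1}(1-\beta_{j_i})\sum_{i\ge1}\mathcal D(w_i)\le b(m-\Lambda_m)\frac{\bar v}N .
$$
This is the second bound. Only Gaussian problems with $I\preceq\Sigma\preceq\chi I$ were used. ∎

## C Calibration Thresholds and Critical Batching

**Proof of Statement 3.1.** Sufficiency follows from (4) and $\ell\le3B$.

Conversely, take a calibrated sequence. Since $\theta\sqrt N\ge1$, the second bound in (6) forces $\Lambda_m/m\to0$. For $j\le B/2$ we have $\rho^{-2j}\le e\chi$, so $\beta_j\ge1/4$. Thus $\Lambda_m\ge\frac14\min\{m,\lfloor B/2\rfloor\}$. As $m\to\infty$, this gives $B/m\to0$.

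It follows that eventually $\rho^{-2m}\ge\chi$, and then $\beta_m\ge\chi\rho^{2m}/2$. The first bound in (6) now gives $\theta^2\chi N\rho^{2m}\to0$. ∎

**Proof of Statement 3.2.** Suppose $\limsup b/b_{\rm crit}<1$. Then eventually $m/\tau\ge\frac{1+\epsilon}2\log(\theta^2\chi N)$ for some $\epsilon>0$. This implies $m\to\infty$ and (3).

Suppose $b\ge b_{\rm crit}$. Then $\rho^{-2m}\le\theta^2\chi N$. Once $\theta^2N\ge1$, (6) gives $\bar h^2\ge1/2$ for every method with finite $\bar v$.

For $b=1$, put $u=m/\tau$. The conditions (3) read $u\to\infty$ and $u-\frac12\log u-\frac12\log\tau\to\infty$. The transition is therefore at $m\sim\frac\tau2\log\tau\sim\frac18\sqrt\kappa\log\kappa$. ∎

**Proof of Statement 4.2.** For the upper bound, put $u=m/\tau\ge6\log(e\chi)$. Then $11\sqrt\chi e^{-u}\le11e^{-11u/12}\le1/u$. So, by (4), the transported Chebyshev method meets the bias restriction. Again by (4), it satisfies
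$$m-m/\bar v\le\ell+C\tau\le\tfrac\tau2\log\chi+C\tau .$$

For the lower bound we may assume $\bar v<\infty$. Since $\tau/m\le1/6$, (6) gives
$$
\frac m{\bar v}\le\frac{m-\Lambda_m}{(1-\tau/m)^2}\le m-\Lambda_m+3\tau .
$$
The function $x\mapsto\beta_x$ decreases from $\beta_0=1$. Moreover,
$$
\int_0^\infty\beta_x\,dx=\frac\tau2\cdot\frac{1+\chi}\chi\log(1+\chi),\qquad \int_m^\infty\beta_x\,dx\le\frac\tau2(1+\chi)\rho^{2m}\le\tau .
$$
Hence $\Lambda_m\ge\frac\tau2\log\chi-1-\tau$. It follows that $m-m/\bar v\ge\frac\tau2\log\chi-6\tau$. ∎

## D Beyond Quadratics: Proof of Statement 5.1

In this appendix, constants may depend on the fixed parameters of $\mathcal F$ and on fixed auxiliary parameters such as $\epsilon$. They never depend on $d$, $m$, $b$ or the problem.

### D.1 Upper bound

Let $H=\nabla^2f(x_\star)$.

**Lemma D.1 (Stage I near the minimizer).** *Run Stage I on $f$ for $n\ge p$ rounds from a point within distance $D$ of $x_\star$, and suppose all batch noises have norm at most $\zeta$. Let $\widetilde x^{\rm lin}$ be the result for the quadratic with Hessian $H$ and minimizer $x_\star$, with the same start and noises. There is a constant $C_0$ such that $C_0n^6(D+\zeta)\le1$ implies*
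$$
\|\widetilde x-\widetilde x^{\rm lin}\|\le C_0n^7(D+\zeta)^2,\qquad
\|\widetilde x^{\rm lin}-x_\star\|\le2e\rho^nD+C_0n\zeta .
$$

*Proof.* The second bound follows from (7), because $\|R_p\|_\infty\le2e\rho^n$ and $\|R_k\|_\infty\le2$.

The nonlinear run is a quadratic run with noises $\eta'_k=\eta_k+\mathfrak r_k$, where
$$\mathfrak r_k=\nabla f(s_k)-H(s_k-x_\star),\qquad \|\mathfrak r_k\|\le\tfrac{M_2}2\|s_k-x_\star\|^2 .$$
Put $E_k=D+\max_{j<k}\|\eta'_j\|$. Identity (7) with horizon $k-1$ gives $\|y_{k-p}-x_\star\|\le CnE_k$. From $\bar s_k=2y_{k-p}-\bar s_{k-1}$ we get $\|\bar s_k-x_\star\|\le Cn^2E_k$. Then (2) gives $\|s_k-x_\star\|\le Cn^3E_k$.

By induction on $k$, we obtain $\|\mathfrak r_k\|\le Cn^6(D+\zeta)^2\le D+\zeta$. Since (7) is linear in the noises, $\|\widetilde x-\widetilde x^{\rm lin}\|\le Cn\max_k\|\mathfrak r_k\|$. ∎

Let $1<a<\infty$, so that $m=O(\log N)$. Fix a small $\epsilon\in(0,1/12)$, and put
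$$\zeta=N^{-1/4-\epsilon},\qquad \Omega=\Bigl\{\max_{k\le m}\|\eta_k\|\le\zeta\Bigr\}.$$
The Marcinkiewicz–Zygmund inequality in Hilbert space gives $\mathbb E\|\eta_k\|^6\le Cb^{-3}\mathbb E\|\xi\|^6$. Hence
$$\mathbb P(\Omega^c)\le Cm^4N^{-3/2+6\epsilon}=o(1/N).$$
We describe the method and analyze it on $\Omega$, for large $N$.

*Burn-in.* Fix $n_0\ge p$ with $6\rho^{n_0}\le\rho^{n_0/(1+\epsilon)}$. By Lemma D.1 there is $D_0>0$ with the following property. A run of Stage I of length $n_0$ takes a distance $D\le D_0$ to a distance at most $6\rho^{n_0}D+C\zeta\le D_0$.

A gradient step of size $1/L$ takes any distance $D$ to at most $(1-1/\kappa)D+\zeta/L$. So a fixed number of such steps reaches distance $D_0$. We follow them with $\lceil(1+\epsilon)\tau\log(1/\zeta)/n_0\rceil$ runs of length $n_0$. This reaches distance $C\zeta$ after
$$t=(1+\epsilon)(\tfrac14+\epsilon)\,\tau\log N+O(1)$$
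rounds.

*Final run.* Run Stage I once more, for the remaining $n=m-t$ rounds. For small $\epsilon$ we have $n\to\infty$ and
$$\zeta\rho^n=N^{-a/2+\epsilon(1/4+\epsilon)+o(1)}=o(N^{-1/2}).$$
Also $n^7\zeta^2=o(N^{-1/2})$.

Let $W$ be the error of the quadratic run that starts at $x_\star$ and uses the last $n$ batch noises. On $\Omega$, Lemma D.1 and (7) give $\widetilde x-x_\star=W+o(N^{-1/2})$ and $\|W\|\le Cn\zeta$. Consequently
$$\nabla f(\widetilde x)=HW+o(N^{-1/2}),$$
uniformly on $\Omega$ and over $\mathcal F$.

Now apply (4), with $d=\chi=1$ and horizon $n$, to each coordinate in an eigenbasis of $H$. Coordinates without noise contribute zero. Summing gives
$$\mathbb E\|HW\|^2=\frac{\sigma^2}{nb}\bigl(1+O(1/n)\bigr).$$

Return $\widetilde x$ if $\|\widetilde x-x_0\|\le2R_0$, and return $x_0$ otherwise. On $\Omega$ the output is $\widetilde x$. On $\Omega^c$ its gradient has norm at most $3LR_0$. Thus $\limsup\mathcal R_{m,b}\le\lim m/n$, and this limit tends to $2a/(2a-1)$ as $\epsilon\downarrow0$.

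*The case $a=\infty$.* Fix $a'>1$ and put $m'=\lceil\frac{a'}2\tau\log N\rceil$. Simulate $m'$ rounds by repeating each query for $\lfloor m/m'\rfloor$ rounds. This uses $(1-o(1))N$ observations, so $\limsup\mathcal R_{m,b}\le2a'/(2a'-1)$. Now let $a'\to\infty$.

### D.2 Lower bound

Fix $\mu<\mu'<L'<L$, and let $\rho',\tau'$ be the constants of the interval $[\mu',L']$.

**Lemma D.2 (Early queries are far away).** *Fix a method, $1\le t\le m$ and $\epsilon_0>0$. There is a quadratic $f_0$ with spectrum in $[\mu',L']$ and a minimizer $x^\circ$ of norm $R_0/2$ that has the following property. Under noise $\mathcal N(0,\sigma^2I/d)$, with probability at least $1-\epsilon_0$, all queries of rounds $1,\dots,t+1$ are farther than $\frac{R_0}4(\rho')^t$ from $x^\circ$.*

*Proof.* Take the measure $\varpi$ of Lemma B.3 for $[\mu',L']$. Let $J$ be the diagonal matrix of its nodes, and let $\mathsf w$ be the vector of square roots of its weights. On $K\times M$ matrices, with $K=m+1$, take $Hx=Jx$ and $x^\circ=\frac{R_0}2\mathsf w\,\mathbf e_1^\top$.

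Apply Lemma B.1. Stack the standardized noises and the $Z'_i$ into $\mathbf Z$, as in Theorem B.2. Each query $s$ under consideration satisfies
$$s-x^\circ=-w(J)x^\circ+\mathbf C\mathbf Z$$
for some matrix $\mathbf C$ and some polynomial $w$ with $w(0)=1$ and $\deg w\le t$.

Multiply on the right by the projection $\Pi$ onto the orthogonal complement of the rows of $\mathbf Z$. Lemma B.3 with $\chi=1$ gives $\int w^2d\varpi\ge2/(1+(\rho')^{-2t})\ge(\rho')^{2t}$. Hence
$$\|s-x^\circ\|\ge\tfrac{R_0}2(\rho')^t\,\|\Pi\mathbf e_1\|.$$
The number of rows of $\mathbf Z$ is fixed, so $\|\Pi\mathbf e_1\|\to1$ in probability as $M\to\infty$. For large $M$ the claim therefore holds on average over the rotation, and hence for some fixed rotation. ∎

**The case $a<1$.** Apply the lemma with $t=m$ and $\epsilon_0=1/2$. Since $\|\nabla f_0(\widehat x)\|\ge\mu\|\widehat x-x^\circ\|$, we get
$$\mathcal R_{m,b}\ge C^{-1}N(\rho')^{2m}=N^{1-a\tau/\tau'+o(1)} .$$
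This diverges when $\tau'$ is close enough to $\tau$.

**The case $a\ge1$.** Fix $\epsilon\in(0,1/4)$, and put
$$
t=\lfloor(\tfrac14-\epsilon)\tau'\log N\rfloor,\qquad r=\tfrac{R_0}4(\rho')^t\asymp N^{-1/4+\epsilon},\qquad \delta=N^{-1/2+\epsilon}.
$$
For large $N$ we have $1\le t<m$. Given a method, take $f_0$ from Lemma D.2 with $\epsilon_0=1/m$, and let $H$ be its Hessian.

*The perturbed problems.* Write $u=x-x^\circ$. For $\|\vartheta\|\le\delta$, define
$$
f_\vartheta(x)=f_0(x)-\langle\vartheta,u\rangle\,\bigl(1-\|u\|^2/r^2\bigr)_+^4 .
$$
The second and third derivatives of the perturbation have operator norms at most $C\delta/r$ and $C\delta/r^2$. Both bounds tend to zero. Since $\nabla f_\vartheta(x^\circ)=-\vartheta$, the minimizer moves by at most $\delta/\mu$. So all these problems belong to $\mathcal F$ for large $N$.

We have $\nabla f_\vartheta(x)=Hu-\Psi(u)\vartheta$ for a symmetric matrix $\Psi(u)$, which vanishes when $\|u\|\ge r$. For $s=\|u\|^2/r^2\le1$, its eigenvalues are $(1-s)^4$ and $(1-s)^3(1-9s)$. The second is at least $-16/27$. Therefore
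$$
\|\Psi(u)\|\le1,\qquad \|\Psi(u)-I\|\le C\|u\|/r. \tag{14}
$$

*Information.* All the oracles agree outside the ball $\|u\|<r$. So, under every $\vartheta$, the first $t$ rounds enter this ball with probability at most $1/m$. The expected number of queries inside the ball is then at most $b(m-t+1)$.

The answers are conditionally Gaussian, with covariance $\sigma^2I/d$ and means linear in $\vartheta$. By (14), the Fisher information about each coordinate $\vartheta_i$ is
$$
\frac d{\sigma^2}\,\mathbb E_\vartheta\sum_{\text{queries}}\|\Psi(u)\mathbf e_i\|^2\le\frac{d\,b(m-t+1)}{\sigma^2}.
$$

Give the coordinates of $\vartheta$ independent squared-cosine priors on $[-\delta/\sqrt d,\delta/\sqrt d]$. Each prior has Fisher information $\pi^2d/\delta^2$.

We use the van Trees inequality (Gill and Levit, 1995). It concerns a scalar parameter of a regular model, with an absolutely continuous prior density that vanishes at the endpoints of its interval. It states that the Bayes squared error of any estimator is at least the reciprocal of the sum of the mean Fisher information and the prior information. Apply it to each coordinate, conditionally on the others. Every estimator $\widehat\vartheta$ then satisfies
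$$
\mathbb E\|\widehat\vartheta-\vartheta\|^2\ge\frac{\sigma^2}{b(m-t+1)+\pi^2\sigma^2/\delta^2}. \tag{15}
$$

*From estimation to the gradient norm.* Put $\widehat u=\widehat x-x^\circ$ and take $\widehat\vartheta=H\widehat u$. Then
$$\widehat\vartheta-\vartheta=\nabla f_\vartheta(\widehat x)+(\Psi(\widehat u)-I)\vartheta .$$
Strong convexity gives $\mu\|\widehat u\|\le\|\nabla f_\vartheta(\widehat x)\|+\delta$. By (14),
$$
\|\widehat\vartheta-\vartheta\|\le(1+C\delta/r)\,\|\nabla f_\vartheta(\widehat x)\|+C\delta^2/r .
$$
Here $\delta/r\to0$, $\delta^2/r=o(N^{-1/2})$ and $\delta^{-2}=o(N)$. Combining this with (15), we obtain
$$
\liminf\mathcal R_{m,b}\ge\lim\frac m{m-t}=\Bigl(1-\frac{(1-4\epsilon)\tau'}{2a\tau}\Bigr)^{-1}.
$$
Let $\epsilon\downarrow0$ and $\tau'\uparrow\tau$. The bound becomes $2a/(2a-1)$, which equals $2$ at $a=1$ and is read as $1$ at $a=\infty$.

Finally, pass to subsequences along which $2m/(\tau\log N)$ converges. This shows that $\mathcal R_{m,b}\to1$ exactly when $m/\log N\to\infty$. For $N=mb\to\infty$, that condition is equivalent to $\log b=o(m)$. ∎
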